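\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{CO}{Corollary}[section]
\newtheorem{PRO}{Proposition}[section]
\newtheorem{LE}{Lemma}[section]
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\hb}{\widehat{\boldsymbol\beta}_{n\alpha}}
\newcommand{\hth}{\widehat{\boldsymbol\theta}}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bG}{\mathbf G}
\newcommand{\bo}{\mathbf 0}
\title{Slope process of the regression quantile:\\ a short proof of its asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
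We give a short proof of Jure\v{c}kov\'a's theorem on the R-estimators of slopes generated by H\'ajek's rank scores. These estimators admit a linear representation, uniformly over intervals of levels $\alpha$ expanding to $(0,1)$, and their standardized process converges to a vector of independent Brownian bridges. The proof combines Bernstein's inequality at the points of a lattice with the monotonicity of subgradients. It needs neither the uniform asymptotic linearity of rank statistics nor a quadratic approximation of the criterion.

The printed statement of the theorem requires corrections, and we show that they are necessary. We also show that the convergence to Brownian bridges holds uniformly over the whole of $(0,1)$.
\end{abstract}

\section{Introduction}

Let the observations follow the linear regression model
\begin{equation}\label{model}
Y_{ni}=\beta_0+\bx_{ni}^{\top}\bbe+e_{ni},\qquad i=1,\ldots,n,
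\end{equation}
where the errors are independent with a common distribution function $F$, the covariates $\bx_{ni}\in\mathbb R_p$ are known, and $\beta_0$ is a nuisance parameter. For $0<\alpha<1$, the regression $\alpha$-quantile of Koenker and Bassett \cite{KB} minimizes
\begin{equation}\label{RQ}
\sum_{i=1}^n\rho_\alpha(Y_{ni}-b_0-\bx_{ni}^{\top}\mathbf b),\qquad \rho_\alpha(y)=\alpha y^++(1-\alpha)y^-,
\end{equation}
over $b_0\in\mathbb R_1$ and $\mathbf b\in\mathbb R_p$.

The slopes can also be estimated from ranks. Take H\'ajek's scores \cite{Hajek}
$$a_n(i,\alpha)=\min\{1,(i-n\alpha)^+\},\qquad i=1,\ldots,n,$$
and let $R_{ni}(\mathbf b)$ be the rank of the $i$th residual $Y_{ni}-\bx_{ni}^{\top}\mathbf b$, with ties broken arbitrarily. The R-estimator $\hb$ is any minimizer of Jaeckel's dispersion \cite{Jaeckel}
\begin{equation}\label{D}
\mathcal D_{n\alpha}(\mathbf b)=\sum_{i=1}^n\big[(Y_{ni}-\bar Y_n)-(\bx_{ni}-\bar\bx_n)^{\top}\mathbf b\big]\,a_n(R_{ni}(\mathbf b),\alpha).
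\end{equation}
It coincides with the slope part of the regression quantile. This is known (see \cite{J17} and the duality in \cite{GJ}), and we recall the reason in Section 3.

H\'ajek and \v{S}id\'ak \cite{HS} showed that the process of rank scores tends to a Brownian bridge. The regression quantile process was studied on compact subintervals of $(0,1)$ in \cite{GJ}, and on expanding intervals in \cite{GJKP}. Jure\v{c}kov\'a \cite[Theorem 2.2]{J21} gave the corresponding theorem for $\hb$. Her proof imports from \cite{J92} and \cite{GJKP} the asymptotic linearity of the rank score process, uniform in $\alpha$ and in the regression parameter and weighted in the tails. From this it derives a uniform quadratic approximation of (\ref{D}), and then applies Pollard's convexity argument \cite{Pollard}.

Our aim is to replace these three stages by one. We observe that the R-estimator and the rank statistic which approximates it both lie on the graph of the subdifferential of the same convex function (\ref{RQ}). The estimator is a point with subgradient zero, and the rank statistic is a subgradient at the sample quantile. Bernstein's inequality locates this graph above the points of a fixed lattice, and monotonicity then locates both objects. Thus a single deterministic lemma gives the consistency, the linearization and the passage from ranks to independent summands. All probability estimates concern sums of independent variables at nonrandom parameter values.

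The idea of controlling subgradients on a finite grid is used by Niemiro \cite{Niemiro} for convex M-estimators, and testing monotonicity at an intermediate point is the device of Minty \cite{Minty}. Lemma \ref{lattice} is a variant of these two ideas.

\section{Asymptotics of the R-estimates of slopes}

Write $A=\sup\{x:F(x)=0\}$, $B=\inf\{x:F(x)=1\}$, $f=F'$, and
$$v_\alpha=\alpha(1-\alpha),\qquad g_\alpha=f(F^{-1}(\alpha)),\qquad \sigma_\alpha=v_\alpha^{1/2}/g_\alpha .$$
We work under the conditions of \cite{J21}, leaving out the parts that we do not use.
\begin{description}
\item{(F1)} $F$ has a density $f$, positive and locally absolutely continuous on $(A,B)$.
\item{(F2)} $|f'(x)|/f(x)\le c(1+|x|)$ for almost all $x\in(A,B)$.
\item{(F3)} $|F^{-1}(\alpha)|\le c\,v_\alpha^{-a}$ and $1/g_\alpha\le c\,v_\alpha^{-1-a}$ on $(0,1)$, where $0<a<1/4$.
\item{(X1)} $\bQ_n=\sum_i(\bx_{ni}-\bar\bx_n)(\bx_{ni}-\bar\bx_n)^{\top}$ satisfies $n^{-1}\bQ_n\to\mathbf C$, a positive definite matrix.
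\item{(X2)} $n^{-1}\sum_i\|\bx_{ni}\|^4=O(1)$, and $\max_i\|\bx_{ni}\|=O\big(n^{(2(b-a)-\delta)/(1+4b)}\big)$ for some $b>a$ and $\delta>0$.
\end{description}
Since $g'=(f'/f)\circ F^{-1}$, conditions (F1)--(F3) give
\begin{equation}\label{G}
|g'_u|/g_u\le C\,v_u^{-1-2a}\qquad\mbox{for almost all } u\in(0,1).
\end{equation}
Put
$$\alpha_n^*=n^{-1/(1+4b)},\qquad J_n=[\alpha_n^*,1-\alpha_n^*],\qquad \nu=\delta/(1+4b),$$
and let
$$\mathcal A_{n\alpha}=n^{-1/2}\sum_{i=1}^n(\bx_{ni}-\bar\bx_n)\,a_n(R_{ni}(\bbe),\alpha)$$
be the rank score process of the errors, denoted $\mathcal A_{n\alpha}(\bo)$ in \cite{J21}. All statements hold for every choice of the minimizers $\hb$, in outer probability if the choice is not measurable.

\begin{THE}\label{main}
Under (F1)--(F3) and (X1)--(X2), as $n\to\infty$,
\begin{equation}\label{order}
\sup_{\alpha\in J_n}n^{1/2}\sigma_\alpha^{-1}\|\hb-\bbe\|=O_p\big(\sqrt{\log\log n}\,\big)
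\end{equation}
and
\begin{equation}\label{repr}
\sup_{\alpha\in J_n}\big\|n^{1/2}\sigma_\alpha^{-1}(\hb-\bbe)-v_\alpha^{-1/2}\,n\bQ_n^{-1}\mathcal A_{n\alpha}\big\|=O_p(n^{-\nu/3})=o_p(1).
\end{equation}
The process
\begin{equation}\label{process}
f(F^{-1}(\alpha))\,\bQ_n^{1/2}(\hb-\bbe),\qquad \alpha\in J_n,
\end{equation}
extended by zero to $[0,1]$, converges weakly in the uniform norm to a vector of $p$ independent Brownian bridges.
\end{THE}
The proof is given in Section 3. It uses (F2) and (F3) only through (\ref{G}), so it also covers, for example, gamma and beta errors. Restricting the levels gives the following.

\begin{CO}
For each fixed $0<\alpha_0<1/2$, the process (\ref{process}) converges to the vector of Brownian bridges on $[\alpha_0,1-\alpha_0]$, and the supremum in (\ref{order}), taken over this interval, is $O_p(1)$.
\end{CO}

Theorem \ref{main} departs from the arXiv text of \cite[Theorem 2.2]{J21} in three places.
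\begin{itemize}
\item The right side of (\ref{order}) is printed there as $O_p(1)$.
\item The cut-off is printed as $1/n^{1+4b}$. We use $n^{-1/(1+4b)}$, the cut-off of \cite{GJKP}, which the exponent in (X2) fits exactly; see (\ref{M}).
\item The bound on $f'/f$ is printed only for $x\ge K$. We read it as a condition at both ends of the support.
\end{itemize}
The next proposition, which is not needed for Theorem \ref{main}, shows that the statement is false without any one of these changes. It also shows that the convergence of (\ref{process}) remains true with the printed cut-off.

\begin{PRO}\label{printed}
(a) Under the conditions of Theorem \ref{main}, the supremum in (\ref{order}) tends to infinity in probability.

(b) The supremum in (\ref{repr}) need not be $o_p(1)$ if $\alpha_n^*$ is replaced by $1/n^{1+4b}$, or if the bound on $f'/f$ is imposed only for $x\ge K$.

(c) Under the conditions of Theorem \ref{main}, the process (\ref{process}), taken over all $0<\alpha<1$, converges weakly in the uniform norm to a vector of $p$ independent Brownian bridges.
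\end{PRO}

\section{Proofs}

For $\bt=(t_0,\bt^\circ)\in\mathbb R_1\times\mathbb R_p$ we call $\bt^\circ$ the slope part. Write $e_i=e_{ni}$, $U_i=F(e_i)$, and
$$\bz_i=\big(1,\;n^{1/2}\bQ_n^{-1/2}(\bx_{ni}-\bar\bx_n)\big),\qquad \bW_n(u)=n^{-1/2}\sum_{i=1}^n\bz_i\big(I[U_i\le u]-u\big).$$
Then $\sum_i\bz_i=(n,\bo)$ and $\sum_i\bz_i\bz_i^{\top}=n\mathbf I_{p+1}$. We use two classical facts.
\begin{description}
\item{(B)} \emph{Bernstein's inequality.} If $X$ is a sum of independent centred variables bounded in modulus by $K$, and ${\rm Var}\,X\le V$, then
$$P(|X|\ge y)\le2\exp\{-y^2/(2V+2Ky/3)\}.$$
The bound comes from the moment generating function. By Doob's inequality it therefore also holds for the maximal modulus of a right-continuous martingale ending at $X$.
\item{(D)} \emph{Donsker's theorem with weights} \cite[Section 3.3]{SW}. If $\sum_ic_{ni}^2=1$ and $\max_i|c_{ni}|\to0$, then $\sum_ic_{ni}(I[U_i\le u]-u)$, $0\le u\le1$, converges weakly to a Brownian bridge.
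\end{description}

\begin{LE}\label{lattice}
Let $L$ be a convex function on $\mathbb R_m$, $m\le p+1$, let $\bu\in\mathbb R_m$, and let $0<5\eta\le r$. Suppose that at every $\bt\in\frac{\eta}{p+1}\mathbb Z^m$ with $\|\bt\|\le2r$, the function $L$ has a subgradient $\bga_{\bt}$ with $\|\bga_{\bt}-(\bt-\bu)\|\le\eta$. If $\bga$ is a subgradient of $L$ at $\bs$, and at least one of $\bs$ and $\bu+\bga$ has norm at most $r$, then
$$\|\bs-\bu-\bga\|\le8\eta .$$
\end{LE}
\textbf{Proof.} Suppose that $\bs-(\bu+\bga)=\ell\bw$ with $\|\bw\|=1$ and $\ell>8\eta$. On the segment joining $\bu+\bga$ to $\bs$, move a distance $4\eta$ from an endpoint of norm at most $r$. Take a lattice point $\bt$ within $\eta$ of the point reached. Then $\|\bt\|\le2r$, and for some $\ell_1,\ell_2\ge4\eta$,
$$\|(\bs-\bt)-\ell_1\bw\|\le\eta\le\ell_1/4,\qquad \|(\bga_{\bt}-\bga)-\ell_2\bw\|\le2\eta\le\ell_2/2 .$$
Hence $(\bga_{\bt}-\bga)^{\top}(\bs-\bt)\ge\ell_1\ell_2(1-\frac14-\frac12-\frac18)>0$. This contradicts the monotonicity of subgradients. \hfill$\Box$

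\subsection*{Proof of Theorem \ref{main}}

Let $T_n$ be the set of multiples of $1/n$ in $[\alpha_n^*/2,1-\alpha_n^*/2]$, and let $M=\max_i\|\bz_i\|\geq 1$. By (X1) and (X2),
\begin{equation}\label{M}
Mn^{-1/2}(\alpha_n^*)^{-1/2-2a}=O(n^{-\nu}).
\end{equation}
Put
$$r=\log n,\qquad \eta=n^{-\nu/3},\qquad \mu=2rMn^{-1/2}\max_{\tau\in T_n}v_\tau^{-1/2-2a}=O(n^{-\nu}\log n).$$
For large $n$ we have $\eta^2/\mu\ge n^{\nu/4}$, and $\mu r=o(\eta)$. All $O$-terms below are uniform in the levels, in $\bt$ and in $i$.

\medskip\noindent\emph{Step 1. Two subgradients.} The subgradients of the convex function $L_\alpha(\bth)=\sum_i\rho_\alpha(e_i-\bz_i^{\top}\bth)$ at $\bth$ are the vectors
\begin{equation}\label{sub}
\sum_i\bz_i(\pi_i-\alpha),\qquad\mbox{where}\quad I[e_i<\bz_i^{\top}\bth]\le\pi_i\le I[e_i\le\bz_i^{\top}\bth].
\end{equation}
Let $y_1,\ldots,y_n$ be real numbers with ranks $R_i$, and let $y$ be their $\lceil n\alpha\rceil$th order statistic. The numbers $\pi_i=1-a_n(R_i,\alpha)$ sum to $n\alpha$ and satisfy $I[y_i<y]\le\pi_i\le I[y_i\le y]$. So $y$ minimizes $\sum_i\rho_\alpha(y_i-\cdot)$, and the minimum is
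$$\sum_i(y_i-y)(\alpha-\pi_i)=\sum_i(y_i-\bar y)\,a_n(R_i,\alpha).$$
Applied to the residuals, this says that (\ref{D}) is the minimum of (\ref{RQ}) over $b_0$. Applied to the errors, it gives admissible $\pi_i$ for (\ref{sub}). Thus:
\begin{itemize}
\item[(i)] $L_\alpha$ has subgradient $\bo$ at a point $\hth$ with $\hth^\circ=n^{-1/2}\bQ_n^{1/2}(\hb-\bbe)$;
\item[(ii)] $L_\alpha$ has subgradient $(0,-n\bQ_n^{-1/2}\mathcal A_{n\alpha})$ at the point $(e_{n:\lceil n\alpha\rceil},\bo)$.
\end{itemize}

\noindent\emph{Step 2. The size of $\bW_n$.} Each coordinate of $\bW_n(u)/(1-u)$ is a martingale in $u$, because each $(I[U_i\le u]-u)/(1-u)$ is one. For $s=2^{-k}\in[\alpha_n^*/2,1/2]$, apply (B) on $[0,s]$ with $V=2s$, $K=Mn^{-1/2}$ and $y=3(s\log\log n)^{1/2}$. By (\ref{M}), $Ky=o(s)$, so the bound is at most $2(\log n)^{-2}$ for large $n$. There are $O(\log n)$ values of $s$, and the levels above $1/2$ are symmetric. Hence, with probability tending to one,
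\begin{equation}\label{LIL}
\max_{\tau\in T_n}v_\tau^{-1/2}\|\bW_n(\tau)\|\le C\sqrt{\log\log n}\le r/2 .
\end{equation}

\noindent\emph{Step 3. The lattice points.} Let $\tau\in T_n$. Integrating (\ref{G}), we get
\begin{equation}\label{ratio}
v_u/v_\tau=1+O(\mu),\quad g_u/g_\tau=1+O(\mu)\qquad\mbox{for } |u-\tau|\le2\mu v_\tau^{1+2a}.
\end{equation}
Since $F^{-1}$ has derivative $1/g$, it follows that
\begin{equation}\label{taylor}
F\big(F^{-1}(\tau)+h/g_\tau\big)=\tau+h(1+O(\mu))\qquad\mbox{for } |h|\le\mu v_\tau^{1+2a}.
\end{equation}
For fixed $\bt$ with $\|\bt\|\le2r$, define
$$\bG_\tau(\bt)=(nv_\tau)^{-1/2}\sum_i\bz_i\Big(I\big[e_i\le F^{-1}(\tau)+n^{-1/2}\sigma_\tau\bz_i^{\top}\bt\big]-\tau\Big).$$
By the choice of $\mu$, (\ref{taylor}) applies to $h_i=(v_\tau/n)^{1/2}\bz_i^{\top}\bt$. Therefore $\bG_\tau(\bt)-\bG_\tau(\bo)$ has mean
$$n^{-1}\sum_i\bz_i\bz_i^{\top}\bt\,(1+O(\mu))=\bt+O(\mu r)=\bt+o(\eta).$$
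Each of its coordinates, once centred, is a sum of independent terms bounded by $M(nv_\tau)^{-1/2}\le\mu$, with variance at most $2\max_i|h_i|/v_\tau\le2\mu$. By (B), the inequality
\begin{equation}\label{point}
\|\bG_\tau(\bt)-\bG_\tau(\bo)-\bt\|\le\eta/2
\end{equation}
fails with probability $O(e^{-c\eta^2/\mu})=O(e^{-cn^{\nu/4}})$. The number of pairs $\tau\in T_n$, $\bt\in\frac{\eta}{p+1}\mathbb Z^{p+1}$ with $\|\bt\|\le2r$ is polynomial in $n$. So, with probability tending to one, (\ref{point}) holds for all of them.

\medskip\noindent\emph{Step 4. Conclusion.} Assume that (\ref{LIL}) and all the inequalities (\ref{point}) hold. Let $\tau\in T_n$ and $|\alpha-\tau|\le1/n$; every $\alpha\in J_n$ has such a $\tau$. Put
$$L(\bt)=\sigma_\tau^{-1}v_\tau^{-1/2}L_\alpha\big((F^{-1}(\tau),\bo)+n^{-1/2}\sigma_\tau\bt\big),\qquad \bu=-\bG_\tau(\bo)=-v_\tau^{-1/2}\bW_n(\tau).$$
The subgradients of $L$ are those of $L_\alpha$ multiplied by $(nv_\tau)^{-1/2}$. By (\ref{sub}), one subgradient at $\bt$ is
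$$\bG_\tau(\bt)+(nv_\tau)^{-1/2}(n\tau-n\alpha,\bo),$$
and the second term has norm at most $\mu\le\eta/2$. Hence $L$ satisfies the hypothesis of Lemma \ref{lattice}, and $\|\bu\|\le r/2$.

For the pair (i) we have $\bga=\bo$, so the lemma applies. Its slope part gives
\begin{equation}\label{one}
\big\|\sigma_\tau^{-1}\bQ_n^{1/2}(\hb-\bbe)-\bu^\circ\big\|\le8\eta .
\end{equation}
For the pair (ii) we have $\bs=(s_0,\bo)$ and $\bga=(0,-v_\tau^{-1/2}n^{1/2}\bQ_n^{-1/2}\mathcal A_{n\alpha})$. The restriction of $L$ to the first axis has subgradient $0$ at $s_0$, so the lemma with $m=1$ gives $|s_0-u_0|\le8\eta$. Thus $\|\bs\|\le r$, and the lemma with $m=p+1$ gives
\begin{equation}\label{two}
\big\|v_\tau^{-1/2}n^{1/2}\bQ_n^{-1/2}\mathcal A_{n\alpha}-\bu^\circ\big\|\le8\eta .
\end{equation}

Since $1/n\le\mu v_\tau^{1+2a}$, (\ref{ratio}) allows us to replace $\sigma_\tau,v_\tau$ by $\sigma_\alpha,v_\alpha$ in (\ref{one}) and (\ref{two}), at a cost $O(\mu r)=o(\eta)$. The matrices $n^{1/2}\bQ_n^{-1/2}$ are bounded. So (\ref{one}) and (\ref{LIL}) give (\ref{order}), while (\ref{one}) and (\ref{two}) give (\ref{repr}).

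Finally, by (\ref{one}), the process (\ref{process}) equals $-\bW_n^\circ(\tau)+O(\eta)$ on $J_n$. We have $Mn^{-1/2}\to0$ and $n^{-1}\sum_i\bz_i^\circ\bz_i^{\circ\top}=\mathbf I_p$. Thus $\bW_n^\circ$ converges weakly to $p$ independent Brownian bridges: Lindeberg's theorem gives the finite-dimensional distributions, and (D) gives the tightness of each coordinate. The limit is continuous and vanishes at $0$ and $1$. Hence replacing $\tau$ by $\alpha$, and cutting off outside $J_n$, changes $\bW_n^\circ$ by $o_p(1)$ uniformly. \hfill$\Box$

\medskip
The approximate scores $I[i\ge n\alpha]$, also used in \cite{J21}, are H\'ajek's scores at the level $\tau=(\lceil n\alpha\rceil-1)/n$. So (\ref{one}), (\ref{two}) and the theorem hold for them as well.

\subsection*{Proof of Proposition \ref{printed}}

(a) For fixed $\alpha_0$, Theorem \ref{main} shows that the supremum of $\sigma_\alpha^{-1}\|\bQ_n^{1/2}(\hb-\bbe)\|$ over $[\alpha_0,1/2]$ converges in law to that of $v_\alpha^{-1/2}\|\mathbf B(\alpha)\|$, where $\mathbf B$ is the vector of bridges. By the law of the iterated logarithm, the latter tends to infinity almost surely as $\alpha_0\downarrow0$.

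\medskip
(b) Take $p=1$, $n$ even, $x_{ni}=(-1)^i$, $a=1/40$ and $b=\delta=1/20$. Criterion (\ref{RQ}) splits over the two samples. So, when $n\alpha/2$ is not an integer, $\widehat\beta_{n\alpha}-\beta$ is half the difference of the $\lceil n\alpha/2\rceil$th order statistics of the two samples of errors.

First let $F$ be logistic and $\alpha=1/n$, which exceeds $1/n^{1+4b}$. Then $n^{1/2}\sigma_\alpha^{-1}\to1$, so the first term in (\ref{repr}) tends in law to half the difference of two independent Gumbel variables. The modulus of the second term tends to $1$. Their difference is therefore not $o_p(1)$.

Next let $f$ be positive and Lipschitz on $(0,\infty)$, with an exponential right tail. Near $0$, let it be piecewise linear, with value $8^{-k}$ at $2^{-k}$ and value $2\cdot8^{-k}$ at $2^{-k}+8^{-k}$. All the printed conditions of \cite{J21} hold. For $n=32^k$, the function $F$ maps $[2^{-k},2^{-k}+8^{-k}]$ onto an interval of length $o(1/n)$, at levels of order $n^{-4/5}$, hence inside $J_n$. The function $g$ doubles on this interval, which contains at most one jump of the estimator. So it contains levels $\alpha,\alpha'$ with the same estimator and $\sigma_\alpha/\sigma_{\alpha'}\ge4/3$. The second terms in (\ref{repr}) at these levels differ by $o_p(1)$. They are asymptotically standard normal, being standardized hypergeometric variables up to $o_p(1)$. Hence the representation cannot hold at both levels.

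\medskip
(c) By Theorem \ref{main} and symmetry, it suffices to prove that $g_\alpha\|\hth^\circ\|=o_p(n^{-1/2})$ uniformly in $0<\alpha\le\alpha_n^*$, with $\hth$ as in (i). Since $a<1/4$, we can choose $\lambda\in(1/2,1)$ and then $\kappa\in(2a,1/2)$ such that
$$\lambda(1-a)>1/2+a,\qquad \lambda(1-\kappa)<1/2 .$$

\emph{The density.} If $A=-\infty$, then $g'_u=O(u^{-a})$ and $g_{0+}=0$, so $g_u=O(u^{1-a})$. If $A$ is finite, (F2) keeps $g$ bounded away from $0$ and $\infty$ near $u=0$. In both cases, using (F3),
\begin{equation}\label{gg}
g_\alpha/g_u=O(\alpha^{-2a})\qquad\mbox{for } \alpha/2\le u\le2\alpha .
\end{equation}

\emph{The design.} Let $\bw$ be a unit vector with $w_0\ge0$, and let $\xi=\bz_i^{\top}\bw$ with $i$ drawn uniformly. Then $E\xi\ge0$, $E\xi^2=1$ and $E\xi^4=O(1)$. H\"older's inequality gives $E\xi^+\ge\frac12(E\xi^4)^{-1/2}\ge4c_1$ for a constant $c_1>0$. By Cauchy--Schwarz, $P(\xi\ge2c_1)\ge4c_1^2$. Discard the indices with $\|\bz_i\|>K$, whose proportion is at most $(p+1)/K^2$, for a large constant $K$. Then let $\bw$ run through a finite $(c_1/K)$-net. We obtain $c_0>0$ and a bounded number of nonrandom sets $S$, each of at least $c_0n$ indices, such that
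\begin{equation}\label{sets}
\mbox{for each unit $\bw$ with $w_0\ge0$, some $S$ has $\bz_i^{\top}\bw\ge c_0$ for all $i\in S$.}
\end{equation}
Let $N_S(u)=\#\{i\in S:U_i\le u\}$. For the martingales of Step 2, Doob's $L_2$ inequality gives $E\sup_{u\le s}\|\bW_n(u)\|^2=O(s)$, and likewise for $n^{-1/2}(N_S(u)-|S|u)$. Summing over dyadic $s$, and using symmetry for $u\ge 1/2$, we find $\omega=O_p(n^{1/2})$ such that
\begin{equation}\label{omega}
n^{1/2}\|\bW_n(u)\|\le\omega u^\kappa,\qquad \big|N_S(u)-|S|u\big|\le\omega u^\kappa\qquad\mbox{for all $u$ and $S$.}
\end{equation}
Choose $\pi_i$ as in (\ref{sub}) at $\hth$, with $\sum_i\bz_i(\pi_i-\alpha)=\bo$.

\emph{Levels $n^{-\lambda}\le\alpha\le\alpha_n^*$.} Write $q=F^{-1}(\alpha)$ and $\hth=(q,\bo)+\ell\bw$ with $\|\bw\|=1$. We may assume $\ell>0$. Then
$$\sum_i\bz_i^{\top}\bw\,\big(\pi_i-I[e_i\le q]\big)=-n^{1/2}\bw^{\top}\bW_n(\alpha)\le\omega\alpha^\kappa,$$
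and every term of the sum is nonnegative. Apply (\ref{sets}) to $\pm\bw$, with the sign for which $\pm w_0\ge0$, and put $u=F(q\pm c_0\ell/2)$. Each $i\in S$ with $U_i$ between $\alpha$ and $u$ contributes at least $c_0$ to the sum. So (\ref{omega}) gives
$$|u-\alpha|\le C\omega n^{-1}(\alpha^\kappa+u^\kappa).$$
Since $\omega n^{-1}\alpha^{\kappa-1}=o_p(1)$ uniformly, $u/\alpha\to1$ uniformly in probability. By (\ref{gg}),
$$g_\alpha\|\hth^\circ\|\le g_\alpha\ell=\frac{2g_\alpha}{c_0}\,|F^{-1}(u)-F^{-1}(\alpha)|=O_p(n^{-1/2})\,\alpha^{\kappa-2a}=o_p(n^{-1/2}).$$

\emph{Levels $\alpha<n^{-\lambda}$.} We have $\sum_i\pi_i=n\alpha$ and $n\alpha\widehat\theta_0=\sum_i\pi_i\bz_i^{\top}\hth\ge\sum_i\pi_ie_i$, so $\widehat\theta_0\ge e_{n:1}$. Take $S$ from (\ref{sets}) for the direction of $(0,\hth^\circ)$, and put $u_n=2n^{-\lambda}/c_0$. At most $n\alpha$ indices satisfy $e_i<\bz_i^{\top}\hth$. By (\ref{omega}), $N_S(u_n)>n^{1-\lambda}>n\alpha$ for all $S$, with probability tending to one. Then some $i\in S$ satisfies
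$$F^{-1}(u_n)\ge e_i\ge\bz_i^{\top}\hth\ge e_{n:1}+c_0\|\hth^\circ\| .$$
If $A$ is finite, this gives $g_\alpha\|\hth^\circ\|=O_p(n^{-\lambda})$. If $A=-\infty$, then $e_{n:1}=O_p(n^a)$ by (F3), and $g_\alpha\|\hth^\circ\|=O_p(n^{a-\lambda(1-a)})$. Both bounds are $o_p(n^{-1/2})$. \hfill$\Box$

\end{document}
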